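# Understanding When Shampoo's Preconditioner Settles at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of stability, an adaptive optimizer builds its preconditioner from gradients produced by its own oscillations. In the central flow of RMSProp this feedback has exactly one equilibrium, so the landscape determines the preconditioner. We ask whether the same holds for Kronecker-factored optimizers. It does not: on a fixed, strictly convex quadratic, the central flows of Shampoo and KL-Shampoo can approximate any prescribed dynamical system on a box. Their preconditioners can have arbitrarily many equilibria, or cycle forever. For Shampoo we also prove universality of the discrete algorithm in a convex quadratic valley, from an open set of initial states and for all time. Shampoo and KL-Shampoo are the endpoints of a one-parameter family of scale-invariant methods, and exactly one member of this family escapes universality. It takes cube roots of its factors, and its central flow converges globally to the solution of a convex program.

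## 1 Introduction

Cohen et al. (2025) model an oscillating optimizer by a *central flow*, a differential equation for its time-averaged state. They show that for each gradient and Hessian, RMSProp's flow has a unique *stationary preconditioner*, which solves a convex program. This makes precise the idea that RMSProp adapts to curvature.

They also write down a central flow for general adaptive methods, and remark that a symmetry present for RMSProp may then be lost. This prompts the question we study:

> When an optimizer such as Shampoo oscillates in a fixed landscape, does the landscape determine its preconditioner?

Section 3 introduces a family of optimizers with two exponents. The exponent $a$ governs how the Kronecker factors are applied, and $b$ governs how they are estimated. We prove three results on convex quadratics.

- For $a=b=1/3$, the central flow converges to a unique preconditioner (Theorem 1).
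- For $a\ne b$, the preconditioner of the central flow can follow an arbitrary vector field (Theorem 2). This covers Shampoo and KL-Shampoo.
- Discrete Shampoo can do the same, with only one eigenvalue at the edge of stability (Theorem 3). This theorem uses no time-averaging heuristic.

Appendix A contains the proofs.

## 2 Related Work

**Edge of stability.** Cohen et al. (2022) observed the edge of stability for adaptive methods. The closest precedent for our results is the RMSProp uniqueness theorem of Cohen et al. (2025). Berthier (2026) rederived the gradient descent central flow by multiple scales, and Regis and Chewi (2026) extended central flows to Adam. On quadratics, Fong and Yang (2026) analyze Adam's oscillations. Loh et al. (2026) prove that RMSProp has period-two orbits, and find coexisting attractors and chaos numerically. Those phenomena belong to the discrete iteration. The ones we find survive time-averaging and can be prescribed in advance.

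**Kronecker-factored optimizers.** Shampoo is due to Gupta et al. (2018), and KL-Shampoo to Lin et al. (2025). Morwani et al. (2024) and Liu et al. (2026) study Kronecker factors as approximations to a *given* second moment of the gradient. At the edge of stability that moment depends on the factors, and this feedback is our subject. Choosing a preconditioner by minimizing a potential goes back to Gupta et al. (2017) and Li (2018). Dominating a quadratic form by a Kronecker product of small Frobenius norm also arises in operator space theory (Pisier, 1996).

**Dynamical systems.** Smale (1976) showed that competing species can have arbitrary dynamics, and Andrade et al. (2021) proved an analogue for learning in games. Realizing a vector field on a slow manifold is an established technique (e.g., Vakulenko, 2000). We borrow the distinction between impact and sensitivity from ecology. There, competition minimizes a potential when the two agree (MacArthur, 1970), and can otherwise be chaotic (Huisman and Weissing, 1999).

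## 3 Kronecker-Factored Optimizers

### 3.1 The Dynamics of Kronecker-Factored Optimizers

The weights form a matrix $W\in\mathbb R^{m\times n}$. We use the Frobenius inner product and norm, and write $*$ for the corresponding adjoint. For symmetric $A,B$, the operator $A\otimes B$ sends $W$ to $AWB$. The loss is
$$f(W)=\langle c,W\rangle+\tfrac12\langle W,HW\rangle,\qquad H\succeq0 .$$
Fix $\eta>0$, $\beta\in(0,1)$, damping $\varepsilon\ge0$, and exponents $a\in(0,\frac12]$, $b\in[0,1]$. With $G_t=\nabla f(W_t)$, consider
$$
\begin{aligned}
L_t&=\beta L_{t-1}+(1-\beta)\big(\varepsilon I+\tfrac1n G_tR_{t-1}^{-b}G_t^\top\big),\\
R_t&=\beta R_{t-1}+(1-\beta)\big(\varepsilon I+\tfrac1m G_t^\top L_{t-1}^{-b}G_t\big),\\
W_{t+1}&=W_t-\eta\,L_t^{-a}G_tR_t^{-a}.
\end{aligned}\tag{1}
$$
Shampoo is $(a,b)=(\frac14,0)$, and is also commonly run with $a=\frac12$. KL-Shampoo is $(\frac12,1)$. Without damping, the method is invariant to rescaling the loss exactly when
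$$4a=1+b .$$
This line joins Shampoo to KL-Shampoo. We call its point $a=b=\frac13$ *cube-root Shampoo*.

The preconditioner is $P=\eta^{-1}L^a\otimes R^a$. The edge of stability is reached when the top eigenvalue of $P^{-1}H$ equals $2$.

### 3.2 Deriving the Central Flow

We specialize the general central flow of Cohen et al. (2025) to (1). Let $g=\nabla f(W)$, and let $\Sigma$ be the covariance of the oscillations. The gradient then has second moment $M=gg^*+H\Sigma H$. Write $\mathbb E_M$ for the expectation over any random matrix $G$ with this second moment. The flow is
$$
\begin{gathered}
\dot W=-P^{-1}g,\qquad \Sigma\succeq0,\qquad 2P-H\succeq0,\qquad\langle\Sigma,2P-H\rangle=0,\\
\dot L=\gamma\big(\varepsilon I+\tfrac1n\mathbb E_M[GR^{-b}G^\top]-L\big),\qquad
\dot R=\gamma\big(\varepsilon I+\tfrac1m\mathbb E_M[G^\top L^{-b}G]-R\big),
\end{gathered}\tag{2}
$$
where $\gamma=(1-\beta)/\beta$.

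A *solution* has $(W,L,R)$ locally absolutely continuous on $[0,\infty)$, $L,R\succ0$, and $\Sigma$ locally integrable, with (2) holding almost everywhere. A preconditioner is *stationary* if it comes from a solution with constant $L$ and $R$.

To exhibit a solution with $g=0$, it suffices to specify $M\succeq0$ with range in the eigenspace of $HP^{-1}$ for the eigenvalue $2$. Indeed, $\Sigma=\frac14P^{-1}MP^{-1}$ then satisfies $H\Sigma H=M$ and $(2P-H)\Sigma=0$.

### 3.3 Warm-up: Two Stationary Preconditioners

Suppose $L$ and $R$ are diagonal, and a mode oscillates with gradient $\pm V$. Its *impact* on $L_{ii}$ is proportional to $\sum_jV_{ij}^2R_{jj}^{-b}$. The *sensitivity* of its effective curvature to $L_{ii}^{-a}$ is proportional to $\sum_jV_{ij}^2R_{jj}^{-a}$. When $a\neq b$ these can differ, and a mode can damp a competitor more than it damps itself.

Six weights suffice to see this. Take Shampoo with $a=\frac14$, $(m,n)=(3,2)$, $\varepsilon=0$ and $\eta=2\cdot6^{-1/4}$. Put $N=2^{20}-16$ and
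$$f(W)=\tfrac25(W_{11}+4W_{22})^2+\tfrac25(W_{21}+4W_{12})^2+16N^{1/4}W_{32}^2 .$$
Let $V_1,V_2,V_3$ represent the three linear forms being squared. The moment $M=V_1V_1^*+NV_3V_3^*$ gives
$$2L=\operatorname{diag}(1,16,N),\qquad 3R=\operatorname{diag}(1,2^{20}).$$
Then $V_1,V_2,V_3$ are eigenvectors of $HP^{-1}$ with eigenvalues $2,\frac85,2$, so $P$ is stationary. Exchanging the first two rows preserves $f$ and gives a second stationary preconditioner.

## 4 Cube-Root Shampoo

When $a=b=\frac13$, impact and sensitivity agree. Put $A=L^{1/3}$ and $B=R^{1/3}$, and consider
$$
\begin{aligned}
\text{minimize}\quad&\Phi=n\operatorname{tr}\big(\tfrac12A^2+\varepsilon A^{-1}\big)+m\operatorname{tr}\big(\tfrac12B^2+\varepsilon B^{-1}\big)+\langle g,A^{-1}gB^{-1}\rangle\\
\text{subject to}\quad&A,B\succ0,\qquad A\otimes B\succeq\tfrac\eta2H,\qquad g\in c+\operatorname{range}H .
\end{aligned}\tag{3}
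$$

**Theorem 1.** *Let $a=b=\frac13$, and suppose $\varepsilon>0$ or $H\succ0$. Then (3) is convex in $(A^2,B^2,g)$ and has a unique minimizer. The central flow has a solution from every initial state with $H\preceq2P$. Along every solution, $\Phi$ is nonincreasing and $(A,B,g)$ converges to the minimizer. In particular, there is exactly one stationary preconditioner.*

The idea is that $\Sigma$ acts as the Lagrange multiplier of the stability constraint.

If $\varepsilon=0$ and $H\succ0$, the optimal $g$ is zero. Minimizing $\Phi$ over the rescalings $(sA,B/s)$ then leaves $\sqrt{mn}\,\|A\otimes B\|$. In this case the theorem reads:

> The central flow of cube-root Shampoo finds the Kronecker product $P$ of least Frobenius norm with $H\preceq2P$.

In particular, if $H$ is a Kronecker product of positive definite matrices, the limit is $P=H/2$.

## 5 Shampoo and KL-Shampoo

Number the rows from $0$. We observe the preconditioner through its *step ratios*
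$$q_i(L)=\frac{(L^{-a})_{ii}}{(L^{-a})_{00}},\qquad i=1,\dots,k .$$
These depend only on $P$, and compare the step size of row $i$ with that of row $0$.

Throughout this section, $k\ge1$ is arbitrary and $Q\subset(0,\infty)^k$ is any compact box with nonempty interior. We let $F$ be any smooth vector field on $Q$ that points strictly inward on every face.

### 5.1 Understanding the Preconditioner via the Central Flow

**Theorem 2.** *Let $a\ne b$, $\varepsilon=0$ and $\tau>0$. There are dimensions $m,n$, a loss with $H\succ0$ and $c=0$, a number $\delta>0$, and a smooth field $\tilde F$ with $\sup_Q|\tilde F-F|\le\tau$, for which the following holds. For every solution of $\dot\varphi=\delta\tilde F(\varphi)$ in $Q$, the central flow has a solution with $W\equiv0$ and $q(L(t))=\varphi(t)$ for all $t\ge0$. The factors $L(t),R(t)$ are fixed smooth functions of $\varphi(t)$.*

The proof has two ingredients. We choose the sensitivities so that the oscillating eigenvector lists the monomials in $q$. We then choose the impacts so that each row reads off a prescribed polynomial. These choices can be made independently because $a\ne b$.

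**Corollary.** *Among the undamped scale-invariant methods (1), only cube-root Shampoo has a unique stationary preconditioner on every strictly convex quadratic. Every other member has arbitrarily many on suitable such quadratics, and a nonconstant periodic preconditioner on another.*

*Proof.* Theorem 1 covers $a=b=\frac13$, and all other members have $a\ne b$. If $F$ points strictly inward on $N$ disjoint sub-boxes, so does $\tilde F$ for small $\tau$. Brouwer's theorem gives a zero in each. If $k=2$ and $F$ points strictly into an annulus containing no zeros, so does $\tilde F$. The Poincaré–Bendixson theorem gives a periodic orbit. ∎

### 5.2 The Discrete Algorithm

Theorem 2 leaves open whether these solutions are unstable, or artifacts of time-averaging. For Shampoo, the same behavior occurs robustly in the algorithm itself.

**Theorem 3.** *Let $b=0$, $a\in\{\frac14,\frac12\}$, $\eta>0$, $\varepsilon>0$ and $\beta\in(0,1)$. For any $\tau,T>0$, there are a convex quadratic $f$, a number $\delta'\in(0,1)$, and a nonempty open set of initial states $(W_0,L_{-1},R_{-1})$ such that every run of (1) from this set satisfies the following **for every $t\ge0$**.*

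1. *The top eigenvalue of $P_t^{-1}H$ is within $\tau$ of $2$. All other eigenvalues are at most $1+\tau$.*
2. *Some solution of $\dot\varphi=F(\varphi)$ in $Q$ satisfies*
$$|q(L_{t+j})-\varphi(\delta'j)|\le\tau\qquad\text{for all integers }0\le j\le T/\delta'.$$

*Moreover, every solution $\varphi$ in $Q$ is tracked in this way, with $t=0$, by one of these runs.*

If $F$ has many attracting zeros, different runs stay near different preconditioners forever. If $F$ has an attracting cycle, the step ratios rise and fall forever, by factors as large as we like. If $F$ contains a copy of the Lorenz system, they trace Lorenz trajectories. In each case the Hessian is constant and the effective sharpness stays near $2$.

## 6 Discussion

**Stable sharpness does not imply a settled preconditioner.** In Theorem 3, a plot of the effective sharpness would look like an equilibrium. The relative step sizes are nevertheless moving over a wide range.

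**Estimating the factors with the power that is applied.** Cube-root Shampoo weights the gradient by $R^{-1/3}$ both when it updates $L$ and when it steps. This choice therefore needs no additional matrix root. By the Corollary, it is the only scale-invariant choice in (1) whose stationary preconditioner is always determined by the Hessian.

## 7 Limitations

Theorems 2 and 3 use constructed losses with widely separated scales. They do not say how often these behaviors occur in neural networks. Theorem 3 uses positive damping and a valley of constant slope, so its loss is unbounded below. That loss depends on the hyperparameters, and we do not show that the usual initialization reaches our open set. Theorems 1 and 2 concern the central flow only. We treat neither momentum nor minibatch noise, and we have not tested cube-root Shampoo in training.

## 8 Conclusion

A unique stationary preconditioner is a special property of an optimizer. Within the scale-invariant family joining Shampoo to KL-Shampoo, one central flow solves a convex program, and all the others can reproduce arbitrary dynamics.

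## A Proofs

### A.1 Cube-Root Shampoo: Proof of Theorem 1

We use standard facts about the geometric mean $X\#Y$ of positive definite matrices (Ando, 1979). It is jointly concave and monotone in the semidefinite order, and $X\#Y\preceq\frac12(X+Y)$. It equals $(XY)^{1/2}$ when $X$ and $Y$ commute. Finally,
$$(A\otimes B)\#(A'\otimes B')=(A\#A')\otimes(B\#B').$$

**Convexity.** The operator $A\otimes B=(A^2\otimes I)\#(I\otimes B^2)$ is concave in $(A^2,B^2)$. The function $\langle g,X^{-1}g\rangle$ is jointly convex in $(g,X)$ and decreasing in $X$. Also, $\operatorname{tr}A^{-1}$ is strictly convex in $A^2$. Hence (3) is convex in $(A^2,B^2,g)$. For each $Z\succeq0$, so is the Lagrangian
$$\mathcal L=\Phi-\langle Z,\,A\otimes B-\tfrac\eta2H\rangle .$$

**Unique minimizer.** On a feasible sublevel set of $\Phi$, the variables $A,B,g$ are bounded. Moreover $A$ and $B$ are bounded away from singularity, by the damping terms if $\varepsilon>0$ and by the constraint if $H\succ0$. These sets are therefore compact, and a minimizer exists.

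If $\varepsilon>0$, strict convexity determines $(A,B)$ and then $g$. If $\varepsilon=0$ and $H\succ0$, every minimizer has $g=0$. Given two minimizers, the pair $(A\#A',B\#B')$ is feasible, and
$$\|A\#A'\|^2\le\|\tfrac12(A+A')\|^2\le\tfrac12(\|A\|^2+\|A'\|^2).$$
The last inequality is strict unless $A=A'$. The same holds for $B$, so the minimizers coincide.

**Dissipation.** Put $Z=4\Sigma/\eta^2$. Complementarity gives $H\Sigma H=(A\otimes B)Z(A\otimes B)$. If $Z=\sum_jY_jY_j^*$, then $\nabla_A\langle Z,A\otimes B\rangle=\sum_jY_jBY_j^\top$, while
$$\mathbb E_M[GB^{-1}G^\top]=gB^{-1}g^\top+A\Big(\sum_jY_jBY_j^\top\Big)A .$$
The differential equations in (2) thus read
$$n\dot L=-\gamma A(\nabla_A\mathcal L)A,\qquad m\dot R=-\gamma B(\nabla_B\mathcal L)B,\qquad\dot W=-\tfrac\eta2\nabla_g\mathcal L .\tag{4}$$
In an eigenbasis of $A$ with eigenvalues $\alpha_i$, we have $\dot L_{ij}=(\alpha_i^2+\alpha_i\alpha_j+\alpha_j^2)\dot A_{ij}$. Hence $\langle A^{-1}\dot LA^{-1},\dot A\rangle\ge3\|\dot A\|^2$, and likewise for $B$. Since $\dot g=H\dot W$, (4) implies
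$$\dot\Phi-\Big\langle Z,\frac{d}{dt}(A\otimes B)\Big\rangle\le-\frac{3n}\gamma\|\dot A\|^2-\frac{3m}\gamma\|\dot B\|^2-\frac2\eta\langle\dot W,H\dot W\rangle .\tag{5}$$
On compact sets of $(A,B,g)$, the trace of the first equation in (4) also gives
$$\operatorname{tr}Z\le C(1+\|\dot A\|).\tag{6}$$

**Existence.** Solve the locally Lipschitz ODE (4) with $Z_j=j(\frac\eta2H-A\otimes B)_+$ substituted for $Z$, where $+$ denotes the positive part. The left side of (5) becomes the derivative of
$$\Phi+\tfrac j2\|(\tfrac\eta2H-A\otimes B)_+\|^2 .$$
The penalty vanishes initially. So for large $j$ the solutions are global, $(A,B,g)$ stays in one compact set, and $\dot A,\dot B$ are bounded in $L^2$. By (6), $Z_j$ is locally bounded in $L^2$.

Pass to a subsequence along which the states converge locally uniformly and $Z_j$ converges weakly. The limit is feasible and satisfies (4) with $Z\succeq0$. The inequality $\langle Z_j,A\otimes B-\frac\eta2H\rangle\le0$ passes to the limit after integration, and gives complementarity. So the limit solves (2).

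**Convergence.** Take any solution. For almost every $t$, the nonnegative function $s\mapsto\langle\Sigma(t),2P(s)-H\rangle$ vanishes and is differentiable at $s=t$. Its derivative there is zero, so the $Z$ term in (5) vanishes. Thus $\Phi$ is nonincreasing and the right side of (5) is integrable.

Choose times $t_j\to\infty$ at which (2) holds and that right side tends to zero. By compactness and (6), we may assume that $(A,B,g,Z)(t_j)$ converges. The limit is feasible and complementary. By (4) it satisfies $\nabla_A\mathcal L=0$, $\nabla_B\mathcal L=0$ and $H\nabla_g\mathcal L=0$. By convexity it minimizes $\mathcal L$ over $A,B\succ0$ and $g\in c+\operatorname{range}H$, so it solves (3).

Therefore $\Phi$ decreases to its minimum, and compactness and uniqueness give convergence. A solution started at the minimizer keeps $(A,B,g)$ constant, so the limiting preconditioner is stationary. ∎

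### A.2 An Eigenvector of Monomials

Fix $l,d\ge1$. Index the coordinates of $\mathbb R^r$ by the words $\alpha$ of length at most $d$ in the letters $1,\dots,l$, including the empty word $\emptyset$. Let $K_0=I+e_\emptyset e_\emptyset^\top$. For $i\ge1$, let $K_ie_\alpha=e_{\alpha i}$ if $|\alpha|<d$, and $K_ie_\alpha=0$ otherwise.

For positive $u$, the matrix $K(u)=\sum_{i=0}^lu_iK_i$ is triangular. It has the simple eigenvalue $2u_0$, and its other eigenvalues equal $u_0$. When $u_0=1$, its top eigenvector is
$$\zeta(u)_\alpha=u_{\alpha_1}\cdots u_{\alpha_{|\alpha|}} .$$
Every polynomial of degree at most $d$ in $u_1,\dots,u_l$ therefore has the form $v\cdot\zeta(u)$.

For $\kappa>0$, put $\Delta=\operatorname{diag}(\kappa^{|\alpha|})$, $D_0=K_0$, and $D_i=\kappa(3I+K_i+K_i^\top)$ for $i\ge1$. All the $D_i$ are positive definite, because $K_i$ has operator norm $1$ for $i\ge1$. For those $i$ we have $\Delta^{-1}D_i\Delta=K_i+3\kappa I+\kappa^2K_i^\top$. Hence
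$$K^\kappa(u):=\Delta^{-1}\Big(\sum_{i=0}^lu_iD_i\Big)\Delta\longrightarrow K(u)\qquad(\kappa\to0).\tag{7}$$

### A.3 The Central Flow: Proof of Theorem 2

Since $W\equiv0$, we may rescale time so that $\gamma=1$. Put $q_0=1$. We choose the parameters in the order $\delta,\kappa,\kappa',m$. Constants in $O(\cdot)$ depend only on $a,Q,F$.

**Step 1: choosing the impacts.** For small $\delta$, the Weierstrass theorem gives polynomials $\pi_1,\dots,\pi_k$ with
$$\pi_i(q)^2=q_i^{-1/a}\Big(1-\frac{\delta F_i(q)}{aq_i}\Big)+O(\delta^2)\quad\text{on }Q .$$
Put $\pi_0=1$. Apply Section A.2 with $l=k$ and $d$ large, and write $\pi_i=v_i\cdot\zeta$. Define $C_i=\Delta^{-1}(v_iv_i^\top+\kappa I)\Delta^{-1}\succ0$.

Let $\kappa\to0$. By (7), the top eigenvalue of $\sum_iq_iD_i$ is simple and tends to $2$ in $C^1(Q)$. Its eigenvector $x(q)$ can be scaled so that $\Delta^{-1}x\to\zeta(q)$. Then $x^\top C_ix\to\pi_i^2$ uniformly.

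**Step 2: realizing impacts and sensitivities together.** Diagonalize simultaneously: $D_i=U_i^\top U_i$ and $C_i=U_i^\top\Theta_iU_i$, with $\Theta_i$ positive diagonal. Since $a\ne b$, we may put $R_{(i)}=\Theta_i^{1/(a-b)}$ and $V_i=R_{(i)}^{a/2}U_i$. Then
$$V_i^\top R_{(i)}^{-a}V_i=D_i,\qquad V_i^\top R_{(i)}^{-b}V_i=C_i .$$
Let $n=(k+1)r$ and $R_\circ=\operatorname{diag}(R_{(0)},\dots,R_{(k)})$. Let $\mathcal S$ be the space of $(k+1)\times n$ matrices whose row $i$ is supported on the $i$th block of $r$ columns. Define $\mathcal V:\mathbb R^r\to\mathcal S$ by placing $(V_ix)^\top$ in that block of row $i$. On $(k+1)\times n$ matrices, put
$$H_1=\eta^{-1}(\mathcal V\mathcal V^*+\kappa'I),\qquad P_q=\eta^{-1}\operatorname{diag}(q_0,\dots,q_k)^{-1}\otimes R_\circ^a .$$
Let $2\lambda(q)$ and $G(q)$ be the top eigenvalue and eigenvector of $H_1P_q^{-1}$.

When $\kappa'=0$, we have $H_1P_q^{-1}\mathcal V=\mathcal V\sum_iq_iD_i$, so $G\propto\mathcal Vx$. The space $\mathcal S$ is invariant under $H_1$ and $P_q$. For small $\kappa'>0$, the eigenvalue therefore remains simple and $G$ remains in $\mathcal S$. We can thus normalize $G$ so that
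$$GR_\circ^{-b}G^\top=\operatorname{diag}(\psi_0,\dots,\psi_k),\qquad\psi_0=1 .$$
By Step 1, taking $\kappa$ and then $\kappa'>0$ small ensures $|\psi_i-\pi_i^2|\le\delta^2$ and $|\nabla\log\lambda|\le1$ on $Q$.

**Step 3: holding the right factor in place.** Add $m-k-1$ extra rows, with Hessian $2\eta^{-1}I\otimes R_\circ^a$. Let $H\succ0$ be the direct sum of this operator and $H_1$. Extend $G$ by zero. Define
$$L(q)=\rho^{-1}\operatorname{diag}\big((\lambda/q_0)^{1/a},\dots,(\lambda/q_k)^{1/a},1,\dots,1\big),\qquad R(q)=\rho R_\circ .$$
Then $P=\lambda P_q$ on the original rows, and $2P=H$ on the extra rows. So $H\preceq2P$. The eigenspace of $HP^{-1}$ for the eigenvalue $2$ contains $G$ and every matrix supported on the extra rows.

Choose $\rho(q)>0$ so that $\frac1m\operatorname{tr}L^{1-b}=\frac1n\operatorname{tr}R^{1-b}$. If $b=1$, require $\frac1m\log\det L=\frac1n\log\det R$ instead. In either case, along every path $q(t)$,
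$$\tfrac1m\operatorname{tr}\big[L^{-b}(\dot L+L)\big]=\tfrac1n\operatorname{tr}\big[R^{-b}(\dot R+R)\big].\tag{8}$$
As $m\to\infty$, the function $\rho$ tends in $C^1(Q)$ to a positive constant.

**Step 4: verifying the flow.** Write $\ell_i=L_{ii}$, so that $\ell_i=\ell_0q_i^{-1/a}$ for $i\le k$. Define
$$Y_i=aq_i(1-q_i^{1/a}\psi_i)=\delta F_i+O(\delta^2),\qquad\omega=(1-Y\cdot\nabla\log\ell_0)^{-1}=1+O(\delta).$$
Then $\tilde F:=\omega Y/\delta=F+O(\delta)$. Along $\dot q=\omega Y$ we have $\dot\ell_0/\ell_0=\omega-1$, and consequently
$$\dot\ell_i+\ell_i=\omega\ell_0\psi_i\qquad(0\le i\le k).\tag{9}$$

Put $\sigma^2=n\rho^b\omega\ell_0$ and $M=\sigma^2GG^*+I_{\rm extra}\otimes M_0$. Here $I_{\rm extra}$ projects onto the extra rows, and $M_0$ is defined by
$$(m-k-1)\rho^bM_0=m(\dot R+R)-\sigma^2G^\top L^{-b}G .$$
For large $m$, the first term on the right is at least $\frac m2R$, while the second stays bounded. Hence $M_0\succeq0$, and $M$ is admissible by Section 3.2.

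The $R$ equation in (2) holds by the definition of $M_0$. By (9), the residual of the $L$ equation is a scalar multiple of $I_{\rm extra}$. Now use (8) and the identity
$$\operatorname{tr}\big(L^{-b}\,\mathbb E_M[GR^{-b}G^\top]\big)=\operatorname{tr}\big(R^{-b}\,\mathbb E_M[G^\top L^{-b}G]\big).$$
Together they show that the residual is orthogonal to $L^{-b}$. It is therefore zero. ∎

### A.4 The Discrete Algorithm: Proof of Theorem 3

We need one estimate on matrix powers. Write $\Gamma_\theta=\operatorname{diag}(I,\theta I)$.

**Lemma.** *Let $X$ range over a compact set of positive definite $2\times2$ block matrices. Put $\Lambda=X_{11}-X_{12}X_{22}^{-1}X_{21}$ and $E=(\Gamma_\theta X^{-1}\Gamma_\theta)^a$. Uniformly as $\theta\to0$,*
$$E_{11}\to\Lambda^{-a},\qquad E_{12}=O(\theta),\qquad E_{22}=O(\theta^{2a}).$$

*Proof.* The matrix $\Xi=\Gamma_\theta X^{-1}\Gamma_\theta$ has blocks $\Xi_{11}=\Lambda^{-1}$, $\Xi_{12}=O(\theta)$ and $\Xi_{22}=O(\theta^2)$. Continuity of the power on semidefinite matrices gives the first claim. The $(1,2)$ block of $\Xi E=E\Xi$ gives $\Lambda^{-1}E_{12}=O(\theta)$. For a unit vector $x$ in the second block, Jensen's inequality gives $x^\top Ex\le(x^\top\Xi x)^a=O(\theta^{2a})$. ∎

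By the Weierstrass theorem and Gronwall's inequality, we may assume that $F$ is polynomial. We first build an ideal map that follows $F$, and then approximate that map by Shampoo.

**Step 1: the ideal map.** Put $p=1/(2a)\in\{1,2\}$ and $l=2k$. For $1\le i\le k$ write $i'=i+k$, and define
$$\pi_0=1,\qquad\pi_{i'}=u_i^p,\qquad\pi_i=u_{i'}^p\big(1-\delta u_{i'}F_i(u_1,\dots,u_k)\big).$$
Take $d$ large and write $\pi_j=v_j\cdot\zeta$ as in Section A.2, with $v_j$ affine in $\delta$.

The map $\Psi_\delta$ acts on $z\in\mathbb R^r$ and on scalars $w_j\in\mathbb R$ and $\Lambda_j>0$, for $0\le j\le l$. With $y_j=v_j\cdot z$, it is
$$
\begin{aligned}
\Lambda_j^+&=\beta\Lambda_j+\beta(1-\beta)(y_j-w_j)^2,&u_j&=(\Lambda_j^+)^{-a},\\
w_j^+&=-\beta w_j-(1-\beta)y_j,&z^+&=K(u)z-z .
\end{aligned}\tag{10}
$$
Substitution shows that $\Psi_0$ has a fixed point $\iota(q)$ for each $q\in(0,\infty)^k$:
$$u_0=1,\quad u_i=q_i,\quad u_{i'}=\frac1{q_i},\quad z=\frac{1+\beta}{2\sqrt\beta}\,\zeta(u),\quad w_j=-\frac{1-\beta}{1+\beta}\,y_j,\quad\Lambda_j=\pi_j(u)^2 .$$
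The map $\iota$ is an embedding, since $\Lambda_{i'}=q_i^{2p}$.

**Step 2: the linearization.** Let $J=D\Psi_0(\iota(q))$. All coordinates of $\iota(q)$ are nonzero, so we may use relative perturbations, marked by hats. Then
$$
\begin{gathered}
\hat w_j^+=-\beta\hat w_j+(1+\beta)\hat y_j,\qquad
\hat\Lambda_j^+=\beta\hat\Lambda_j+(1-\beta)\big[(1+\beta)\hat y_j+(1-\beta)\hat w_j\big],\\
\hat u_j=-a\hat\Lambda_j^+,\qquad\hat z_\emptyset^+=\hat z_\emptyset+2\hat u_0,\qquad\hat z_{\alpha j}^+=\hat z_\alpha+\hat u_j+\hat u_0 .
\end{gathered}
$$
The filter from $\hat y_j$ to $\hat u_j$ has characteristic polynomial $\lambda^2-\beta^2$. Its transfer function is $-h(\lambda)/p$, where
$$h(\lambda)=\frac{(1-\beta^2)\lambda(\lambda+1)}{2(\lambda^2-\beta^2)}=\frac{1-\beta^2}{2}(1+\lambda^{-1})\sum_{j\ge0}\beta^{2j}\lambda^{-2j}.$$
The coefficients of this series are positive and sum to one. The matrix $J$ is block triangular, with three kinds of diagonal block.

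*The amplitude block* consists of $z_\emptyset,w_0,\Lambda_0$. With $\chi=(1-\beta^2)/p\in(0,1)$, its characteristic polynomial is
$$(\lambda^2-\beta^2)(\lambda-1+2h/p)=\lambda^3+(\chi-1)\lambda^2+(\chi-\beta^2)\lambda+\beta^2 .$$
By the Schur–Cohn criterion, a real cubic $\lambda^3+a_2\lambda^2+a_1\lambda+a_0$ has all roots in the open unit disk if it is positive at $1$, negative at $-1$, and $|a_1-a_0a_2|<1-a_0^2$. Here the two values are $2\chi$ and $-2(1-\beta^2)$. The last condition is $\chi(1-\beta^2)<1-\beta^4$, which holds.

*The $i$th loop block*, for $1\le i\le k$, consists of $w_i,\Lambda_i,w_{i'},\Lambda_{i'}$ and the coordinates of $z$ at the words $i\cdots i$ and $i'\cdots i'$ of lengths $1,\dots,p$. Set the amplitude block to zero. Then $\hat y_{i'}$ is the sum of the previous $p$ values of $\hat u_i$, and the same holds with $i$ and $i'$ exchanged. Each half of the loop thus has transfer function $-h_1$, where
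$$h_1(\lambda)=h(\lambda)\,(\lambda^{-1}+\dots+\lambda^{-p})/p .$$
The characteristic polynomial is $\lambda^{2p}(\lambda^2-\beta^2)^2(1-h_1^2)$. The coefficients of $\lambda^{-1},\lambda^{-2},\dots$ in $h_1$ are positive and sum to one. So $|h_1(\lambda)|<1$ whenever $|\lambda|\ge1$ and $\lambda\ne1$. The root $1$ is simple, because the mean delay $t_*=-h_1'(1)$ is positive.

*The remaining coordinates* of $z$ form a nilpotent block.

Hence the eigenvalue $1$ of $J$ has algebraic multiplicity $k$, with eigenspace $\operatorname{range}D\iota$. All other eigenvalues lie in the open unit disk.

**Step 3: the drift.** At $\delta=0$, decompose
$$\partial_\delta\Psi(\iota(q))=D\iota\,\bar F+(I-J)x_0,\qquad\bar F\in\mathbb R^k .$$
The sequence $x_0+t\,D\iota\,\bar F$ solves $x^+=Jx+\partial_\delta\Psi$. This recursion is the linearization of Step 2, with the constant $-F_i(q)/q_i$ added to $\hat y_i$ for $1\le i\le k$.

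On this affine solution the amplitude block vanishes, since it is stable and unforced. The sequences $\hat u_i$ and $\hat u_{i'}$ have slopes $\omega=\bar F_i/q_i$ and $-\omega$. The filter $h_1$ delays an affine sequence by $t_*$, so
$$\hat u_{i'}=-(\hat u_i-t_*\omega),\qquad\hat u_i=-(\hat u_{i'}+t_*\omega)+\frac{F_i}{pq_i}.$$
Eliminating $\hat u_{i'}$ gives $\bar F=F/(2pt_*)$. Put $\delta'=\delta/(2pt_*)$.

**Step 4: a trapping region.** The spaces $\operatorname{range}(I-J(q))$ form a smooth bundle over a box slightly larger than $Q$. This bundle is trivial. Choose a smooth frame $U(q)$ that is orthonormal for the inner product $\sum_{t\ge0}\langle J^t\cdot,J^t\cdot\rangle$. In this frame, $J$ has norm at most some $\vartheta<1$, uniformly in $q$.

Use the coordinates $(q,\xi)\mapsto\iota(q)+U(q)\xi$ near $\iota(Q)$. For $|\xi|\le C\delta$, Taylor's theorem and Step 3 give
$$q^+=q+\delta'F(q)+O(\delta^2),\qquad|\xi^+|\le\vartheta|\xi|+C_0\delta+O(\delta^2),\tag{11}$$
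where $C_0>0$ does not depend on $C$. Take $C=2C_0/(1-\vartheta)$. Since $F$ points strictly inward, for small $\delta$ the compact set
$$\Omega=\{q\in Q,\ |\xi|\le C\delta\}$$
is mapped into its interior. On $\Omega$ we have $u_0=1+O(\delta)$ and $u_i=q_i+O(\delta)$ for $1\le i\le k$. By (11) and the usual error bound for Euler's method, $q$ follows $F$ within $O(\delta)$ over every window of $T/\delta'$ steps.

Fix $\delta$ so that $\delta'<1$ and these errors are much smaller than $\tau$. Trapping and (11) persist under all sufficiently small uniform perturbations of the map on $\Omega$. By (7), we can fix $\kappa$ so that they hold with $K^\kappa$ in place of $K$. We can also ensure that $K^\kappa(u)$ has one eigenvalue within $\tau/2$ of $2$, and all others within $\tau/2$ of $1$.

**Step 5: the loss.** Let $S(z)$ be the $(l+1)\times(l+1)r$ matrix whose row $j$ holds $(D_j^{1/2}\Delta z)^\top$ in the $j$th block of columns, and is zero elsewhere. Let $Y(z)=\operatorname{diag}(y_0,\dots,y_l)$. Take $m=2(l+1)$ and $n=(l+1)(r+1)$.

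For small $\mu>0$, put $\theta=\mu^{3/a}$. Define a linear map $\mathcal V:\mathbb R^r\to\mathbb R^{m\times n}$ and the loss by
$$\mathcal V\Delta z=\begin{pmatrix}\mu S(z)&Y(z)/\mu\\0&0\end{pmatrix},\qquad c=\begin{pmatrix}0&0\\0&I/(\mu\theta)\end{pmatrix},\qquad H=s\,\mathcal V\mathcal V^* ,$$
where $s\,\eta\,(mn\mu^2)^a\mu^2=(m\varepsilon)^a$.

The gradient is $G=c+\mathcal V\Delta z$ with $z=s\Delta^{-1}\mathcal V^*W$. Since $\mathcal V$ is injective, $W\mapsto z$ is onto. Shampoo thus induces a map on $(z,L,R)$, in which
$$z^+=z-s\Delta^{-1}\mathcal V^*P^{-1}G$$
and $P$ is formed from the updated factors.

This map commutes with the involution that negates $z$ and the off-diagonal blocks of $L$. The involution preserves $q(L)$ and the spectrum of $P^{-1}H$. We may therefore apply it after every step.

**Step 6: the limit $\mu\to0$.** Rescale the factors as
$$X=n\mu^2\,\Gamma_\theta L\Gamma_\theta,\qquad X'=m\,\Gamma_{\mu\theta}R\Gamma_{\mu\theta}.$$
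All estimates below are uniform on compact sets of $(z,X,X')$ with $X,X'\succ0$. Before the involution, (1) gives
$$X^+=\beta X+(1-\beta)\begin{pmatrix}Y^2&Y\\Y&I\end{pmatrix}+o(1),\qquad X'^+=\beta X'+(1-\beta)\begin{pmatrix}m\varepsilon I&0\\0&I\end{pmatrix}+o(1).$$

Apply the Lemma to $(X^+,\theta)$ and to $(X'^+,\mu\theta)$, obtaining $E,\Lambda$ and $E',\Lambda'$. Then $P^{-1}=\eta(mn\mu^2)^aE\otimes E'$. The first block row of $EG$ is $(\mu E_{11}S(z),\ O(1/\mu))$. Hence
$$(EGE')_{11}=\mu E_{11}S(z)E'_{11}+O(\theta),\qquad(EGE')_{12}=O(\theta^{2a}/\mu).$$
Since $\theta^{2a}=\mu^6$, it follows that
$$(\mathcal V\Delta)^*(EGE')=\mu^2S^*\big(E_{11}S(z)E'_{11}\big)+O(\mu^4).$$
By the choice of $s$,
$$s\Delta^{-1}\mathcal V^*P^{-1}G\longrightarrow(m\varepsilon)^a\Delta^{-2}S^*\big(\Lambda^{-a}S(z)\Lambda'^{-a}\big).\tag{12}$$

So the rescaled Shampoo map converges uniformly to a continuous limit map. Let $\mathcal A$ be the set of states with $X_{11}$ and $X_{12}$ diagonal, $X_{22}=I$, and $X'=\operatorname{diag}(m\varepsilon I,I)$. The limit map preserves $\mathcal A$, and multiplies each transverse coordinate by $\pm\beta$.

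On $\mathcal A$, use the coordinates $w_j=(X_{12})_{jj}$ and $\Lambda_j=(X_{11})_{jj}-w_j^2$. There the right side of (12) equals $K^\kappa(u)z$. After the involution, the limit map on $\mathcal A$ is exactly (10) with $K^\kappa$ in place of $K$.

**Step 7: conclusion.** Let $\Omega'$ be the product of $\Omega$ with a closed ball in the transverse coordinates. For a small enough ball, the limit map sends $\Omega'$ into its interior and satisfies (11). For small enough $\mu$, so does Shampoo. The initial states that correspond to the interior of $\Omega'$ form a nonempty open set, and their runs remain in $\Omega'$ forever.

The step ratios are $(E_{11})_{ii}/(E_{11})_{00}$. On $\mathcal A$ these tend to $u_i/u_0=q_i+O(\delta)$. With the ball and $\mu$ small, Step 4 gives assertion 2. The initial $q$ may be any interior point of $Q$, which gives the final assertion of the theorem.

The nonzero eigenvalues of $P^{-1}H$ are those of $s\Delta^{-1}\mathcal V^*P^{-1}\mathcal V\Delta$. Repeat the computation of (12) with $P$ fixed and $G$ replaced by $\mathcal V\Delta z'$, for arbitrary $z'$. It shows that this matrix converges uniformly, with limit $K^\kappa(u)$ on $\mathcal A$. With the ball and $\mu$ small, the choice of $\kappa$ gives assertion 1. ∎
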